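# Sharp Hölder stability of fully random mixed-integer multistage stochastic programs with bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract** Mixed-integer linear stochastic programs with $H\ge 3$ stages, fixed recourse matrices, and random costs, technology matrices and right-hand sides are studied. Decisions and data are bounded and recourse is relatively complete. The unperturbed process is stagewise independent or, more generally, has dominated and Lipschitz continuous transition kernels. It need not have a density. The optimal value is shown to be Hölder continuous with respect to the polyhedral discrepancy of the distribution at stage $t$, with exponent $1/(s_tm_t\cdots m_{H-1})$. Here $s_t$ is the dimension of the data and $m_t\ge1$ the number of continuous state variables at stage $t$. For every stage but the last this exponent is optimal, and no Vapnik–Chervonenkis class of test sets can more than double it. For deterministic technology matrices and bounded conditional densities, exponents independent of $H$ are obtained.

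**Key words** Stochastic programming – multistage – mixed-integer – stability – probability metric – discrepancy – nested distance

## 1 Introduction

Planning problems in power production and manufacturing often combine on/off decisions with continuous stocks that are carried from one period to the next. They lead to mixed-integer multistage stochastic programs, which are solved after the data process has been replaced by a scenario tree. To justify this step one needs a distance of processes that controls the error, and the rate at which it does so.

We consider the program

$$\min\{\langle c,x\rangle+F_2(x):x\in X\},\tag{1}$$

where $F_{H+1}:=0$ and, for $t=H,\dots,2$,

$$\Phi_t(x,\xi^t):=\inf\{\langle q_t(\xi_t),x'\rangle+F_{t+1}(x',\xi^t):x'\in X_t,\ W_tx'\le h_t(\xi_t)-T_t(\xi_t)x\},\tag{2}$$

$$F_t(x,\xi^{t-1}):=\int_{\Xi_t}\Phi_t(x,\xi^t)\,P_t(d\xi_t\,|\,\xi^{t-1}).\tag{3}$$

Here $\xi^t=(\xi_2,\dots,\xi_t)$ is the history of the data, $\xi_t\in\Xi_t\subset\mathbb R^{s_t}$, and the law $P$ of the process is given by Borel kernels $P_t$. The maps $q_t$, $h_t$, $T_t$ are affine. A decision $x_t=(z_t,y_t,w_t)\in X_t$ consists of integer variables $z_t$, continuous *state* variables $y_t\in\mathbb R^{m_t}$, and continuous local variables $w_t$, which do not enter stage $t+1$. We write $v(P)$ and $S(P)$ for the optimal value and the solution set of (1).

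For $H=2$, quantitative stability was studied by Schultz [19] and Rachev and Römisch [15] and extended to random costs by Römisch and Vigerske [17]. For a class $\mathcal B$ of Borel subsets of a polytope $\Xi$, put

$$\alpha_{\mathcal B}(P,Q):=\sup_{B\in\mathcal B}|P(B)-Q(B)|,\qquad \zeta_{\mathcal B}(P,Q):=\sup_{B\in\mathcal B,\,f}\Big|\int_Bf\,d(P-Q)\Big|,\tag{4}$$

where $f$ runs through the 1-Lipschitz functions with $|f|\le1$. Let $\mathrm{ph}_k$ be the class of intersections of $\Xi$ with at most $k$ closed half-spaces. For bounded data, [17, Corollary 1] gives

$$|v(P)-v(Q)|\le L\,\zeta_{\mathrm{ph}_k}(P,Q)\tag{5}$$

for some $L$ and $k$, with no density assumption. Two-stage estimates in terms of problem-dependent transport costs appear in [13].

Less is known for $H\ge3$. The multistage estimates of Heitsch, Römisch and Strugarek [8] and of Pflug and Pichler [14] rest on convexity and Lipschitz continuity. Decomposition methods for integer models use binary states [21] or Lipschitz regularization [20]. The structure and stability of multistage integer models are discussed in [16], but we know of no counterpart of (5) for discontinuous cost-to-go functions. The obstacle is that (5) uses a decomposition of the recourse function into finitely many polyhedral continuity regions. After one integration (3) there may be infinitely many jumps, and the next minimization (2) combines them.

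The aim of this paper is to determine what replaces (5). We assume bounded decisions and data, relatively complete recourse, and $m_t\ge1$. The kernels of $P$ are assumed to be dominated and Lipschitz continuous, as they are under stagewise independence. Then the optimal value is Hölder continuous in the polyhedral discrepancy at stage $t$ with exponent

$$\gamma_t:=\frac1{s_t\,m_tm_{t+1}\cdots m_{H-1}}\tag{6}$$

(Theorem 1). The numbers of integer variables, local variables and constraints do not enter. For $t<H$ the exponent cannot be improved, even in the stronger metrics $\zeta_{\mathrm{ph}_k}$ and with random right-hand sides only. Other Vapnik–Chervonenkis classes gain at most a factor of two (Theorem 3). Thus (5) already fails for three stages and two continuous state variables, and with $m\ge2$ such variables per stage the exponent decays geometrically in the horizon. The decay disappears if the technology matrices are deterministic and $P$ has bounded conditional densities (Theorem 2).

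The main tool is developed in Section 2. We replace continuity regions by Hölder continuity with respect to a measure on separating half-spaces. This property survives integration unchanged, while minimization over $m$ continuous variables divides the exponent by $m$. Section 3 contains the stability results and Section 4 the lower bounds.

## 2 Infima of mixed-integer programs with discontinuous objective

A half-space of $\mathbb R^n$ is a set $G=\{u:\langle a,u\rangle\le\beta\}$, where $a=0$ is allowed. A *measure on half-spaces* is a finite Borel measure $\mu$ on the pairs $(a,\beta)$. Its total mass is denoted by $\|\mu\|$. It defines the pseudometric

$$d_\mu(u,u'):=\mu\{G:\mathbb 1_G(u)\ne\mathbb 1_G(u')\}.$$

For counting measures this is the crossing distance of Chazelle and Welzl [3]. We use three elementary facts.

(a) $d_\mu$ is linear in $\mu$. Hence sums and mixtures of such pseudometrics are of the same type.

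(b) If $\Lambda$ is affine, then $d_\mu(\Lambda u,\Lambda u')=d_{\Lambda^*\mu}(u,u')$, where $\Lambda^*\mu$ is the image of $\mu$ under $G\mapsto\Lambda^{-1}G$ and has the same mass.

(c) On a bounded set, $\|u-u'\|\le d_\mu(u,u')$ for some $\mu$. It suffices to take coordinate half-spaces with uniformly distributed thresholds.

For $p\ge1$, we call a function $f$ *$(p,\mu)$-regular* if

$$|f(u)-f(u')|^p\le d_\mu(u,u')$$

on its domain. On the line such a function has bounded $p$-variation.

Hoffman's bound [10] says that the solution set of a linear system moves Lipschitz continuously with the right-hand side, as long as it is nonempty. The next result is an analogue for $d_\mu$. Its proof is given in the appendix.

**Proposition 1** *Let $A\in\mathbb R^{r\times m}$, $m\ge1$, and $M(b):=\{y:Ay\le b\}$. For every probability measure $\mu$ on half-spaces of $\mathbb R^m$ there is a measure $\mu^A$ on half-spaces of $\mathbb R^r$, with mass bounded in terms of $m$ and $r$, such that*

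$$\inf_{y'\in M(b')}d_\mu(y,y')\le d_{\mu^A}(b,b')^{1/m}\qquad(b,b'\in\mathbb R^r,\ y\in M(b)).$$

*The infimum over the empty set is read as $1$.*

Now let $X'$ be the set of points $x=(z,y,w)$ of a polytope for which $z$ is integer, with $y\in\mathbb R^m$ and $m\geq 1$. Consider

$$\varphi(b):=\inf\{\langle q,x\rangle+g(z,y):x\in X',\ Wx\le b\}$$

on a bounded set $\mathcal R$ of right-hand sides for which the problem is feasible.

**Proposition 2** *Let $p\ge1$ and $K>0$. There is a constant $K'$ with the following property. For every $\mu$ with $\|\mu\|\le K$ there is a measure $\nu$ with $\|\nu\|\le K'$ such that $\varphi$ is $(mp,\nu)$-regular on $\mathcal R$ whenever $\|q\|\le K$ and $g$ is $(p,\mu)$-regular.*

*Proof* Constants $C$ depend only on $X'$, $W$, $\mathcal R$, $p$ and $K$. Fix one of the finitely many values of $z$. By Fourier–Motzkin elimination of $w$, the vectors $y$ that extend to a feasible point $(z,y,w)$ form a set $\{y:Ay\le\Lambda_zb\}$ with $\Lambda_z$ affine. By (a)–(c) there is a probability measure $\mu_z$ such that

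$$d_\mu((z,y),(z,y'))+\|y-y'\|\le C\,d_{\mu_z}(y,y')$$

on the projection of $X'$. Put $\nu_0:=\mu_0+\sum_z\Lambda_z^*\mu_z^A$, where $d_{\mu_0}$ dominates the norm on $\mathcal R$. Then $\|\nu_0\|\le C$.

Let $b,b'\in\mathcal R$ and suppose that $\delta:=d_{\nu_0}(b,b')<1$. Let $(z,y,w)$ be feasible for $b$ and let $\varepsilon>0$. Proposition 1 gives a vector $y'$ with $Ay'\le\Lambda_zb'$ and $d_{\mu_z}(y,y')\le\delta^{1/m}+\varepsilon$. By Hoffman's bound, $y'$ extends to a point $(z,y',w')$ that is feasible for $b'$ and satisfies $\|w-w'\|\le C(\|y-y'\|+\|b-b'\|)$. Comparing objective values and letting $\varepsilon\to0$, we get

$$\varphi(b')-\varphi(b)\le C(\delta+\delta^{1/m}+\delta^{1/(mp)})\le C\delta^{1/(mp)}.$$

The last bound also holds for $\delta\ge1$, because the oscillation of the objective on $X'$ is at most $C$. By symmetry, a constant multiple of $\nu_0$ has the required property. $\square$

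To integrate regular functions we use the hierarchical cuttings of Chazelle [2], in the form described in [12].

**Lemma 1** *For each $s$ there are constants $\rho>1$ and $C$ with the following property. Given $n\ge\rho^J$ hyperplanes in general position in $\mathbb R^s$, there are coverings $\mathcal C_0=\{\mathbb R^s\},\mathcal C_1,\dots,\mathcal C_J$ of $\mathbb R^s$, each by polyhedra with disjoint interiors and at most $s+1$ facets, such that $|\mathcal C_j|\le C\rho^{js}$, each member of $\mathcal C_j$ lies in a member of $\mathcal C_{j-1}$, and its interior meets at most $n\rho^{-j}$ of the hyperplanes.*

For measures on a polytope $\Xi\subset\mathbb R^s$ we abbreviate $\alpha:=\alpha_{\mathrm{ph}_{s+1}}$.

**Lemma 2** *If $f:\Xi\to\mathbb R$ is Borel and $(p,\mu)$-regular, then for all probability measures $P,Q$ on $\Xi$*

$$\Big|\int f\,d(P-Q)\Big|\le C(s,p)\,\|\mu\|^{1/p}\,\alpha(P,Q)^{1/(sp)}.$$

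*Proof* We may assume $\|\mu\|=1$. If $P$ and $Q$ are replaced by empirical measures, both sides converge almost surely, since $\mathrm{ph}_{s+1}$ is a Vapnik–Chervonenkis class [5]. So we may also assume that $P$ and $Q$ are carried by a finite set $Y$.

Let $s=p=1$. A half-line separates at most one pair of consecutive points of $Y$. Hence $f$ has variation at most $1$ on $Y$, and summation by parts gives the claim.

Now let $sp>1$ and fix $J$. On $Y$, the pseudometric $d_\mu$ depends only on the masses $\mu_i$ that $\mu$ gives to the finitely many traces $G\cap Y$. Each trace is realized by an open set of half-spaces whose boundaries miss $Y$. For large $n_0$, choose $\lceil n_0\mu_i\rceil$ of these for the $i$th trace, with all boundaries in general position. This yields $n$ hyperplanes, $\rho^J\le n\le2n_0$, and any $\xi,\xi'\in Y$ are separated by at least $n\,d_\mu(\xi,\xi')/2$ of them.

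Apply Lemma 1. After a small common translation of the hyperplanes and the coverings, no point of $Y$ lies on the boundary of a member of any $\mathcal C_j$. For $B\in\mathcal C_j$, the oscillation of $f$ on $Y\cap B$ is at most $(2\rho^{-j})^{1/p}$. Let $f_j$ be constant on each such $Y\cap B$ and equal to one of the values of $f$ there. Then $f_j-f_{j-1}$ is constant on these sets and bounded by $(2\rho^{1-j})^{1/p}$. As $f_0$ is constant,

$$\Big|\int f\,d(P-Q)\Big|\le2(2\rho^{-J})^{1/p}+C\alpha(P,Q)\sum_{j=1}^J\rho^{j(s-1/p)}\le C\rho^{-J/p}\big(1+\alpha(P,Q)\rho^{Js}\big).$$

Choose $J$ with $\rho^{Js}\le1/\alpha(P,Q)<\rho^{(J+1)s}$, or let $J\to\infty$ if $\alpha(P,Q)=0$. $\square$

## 3 Quantitative stability of mixed-integer multistage stochastic programs

We impose the following conditions on the model (1)–(3) and on $P$.

**(A1)** Each $\Xi_t$ is a polytope, each $X_t$ is the set of points of a polytope with integer $z_t$, and $X\subseteq X_1$ is nonempty and closed.

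**(A2)** The problem in (2) is feasible for all $x\in X_{t-1}$ and $\xi_t\in\Xi_t$.

**(A3)** There are probability measures $\bar P_t$ and a constant $\kappa$ such that $P_t(\cdot\,|\,\xi^{t-1})\le\kappa\bar P_t$ for all $\xi^{t-1}$.

**(A4)** The map $\xi^{t-1}\mapsto P_t(\cdot\,|\,\xi^{t-1})$ is $\kappa$-Lipschitz in total variation.

The measures $\bar P_t$ are arbitrary and may be discrete. Conditions (A3) and (A4) hold with $\kappa=1$ for every stagewise independent process. They also hold if $P$ has a positive Lipschitz density on $\Xi_2\times\dots\times\Xi_H$ with respect to some product measure. The matrices need not be rational.

Adding an idle variable where necessary, we take $m_t\ge1$. All continuous variables of the last stage can be regarded as local, so we set $m_H:=1$. Put $p_t:=m_t\cdots m_H$ and $p_{H+1}:=1$. Then $\gamma_t=1/(s_tp_t)$.

Under (A1) and (A2), and for any Borel kernels, the functions $\Phi_t$ and $F_t$ are bounded, Borel, and lower semicontinuous in $x$. This follows by backward induction from compactness, Fatou's lemma, and the fact that a Borel set with compact sections has a Borel projection [11, Theorem 28.8].

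Write $b_t(x,\xi_t):=h_t(\xi_t)-T_t(\xi_t)x$, and let $\mathcal R_t$ be the range of $b_t$ on $X_{t-1}\times\Xi_t$. Let $\varphi_t(b,\xi^t)$ be the infimum in (2) with right-hand side $b\in\mathcal R_t$, so that

$$\Phi_t(x,\xi^t)=\varphi_t(b_t(x,\xi_t),\xi^t).$$

In this section, constants depend only on the model and on $\kappa$.

**Lemma 3** *Assume (A1) and (A2).*

*(i) Under (A3) there are measures $\nu_t$ with $\|\nu_t\|\le C$ such that $\varphi_t(\cdot,\xi^t)$ is $(p_t,\nu_t)$-regular for every $\xi^t$.*

*(ii) Under (A4), $\varphi_t(b,\cdot)$ is $C$-Lipschitz for every $b\in\mathcal R_t$.*

*Proof* (i) Suppose that $F_{t+1}(\cdot,\xi^t)$, as a function of $(z_t,y_t)$, is $(p_{t+1},\mu_{t+1})$-regular for all $\xi^t$, with $\|\mu_{t+1}\|\le C$. This is trivial for $t=H$. Proposition 2 provides $\nu_t$, and $\nu_t$ does not depend on $\xi^t$. By Jensen's inequality and (A3),

$$|F_t(x,\xi^{t-1})-F_t(x',\xi^{t-1})|^{p_t}\le\kappa\int d_{\nu_t}\big(b_t(x,\xi),b_t(x',\xi)\big)\,\bar P_t(d\xi).$$

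For fixed $\xi$, the map $b_t(\cdot,\xi)$ is affine in $(z_{t-1},y_{t-1})$. By (a) and (b), the right-hand side is a pseudometric $d_{\mu_t}$ in these variables, with $\|\mu_t\|=\kappa\|\nu_t\|$. This completes the induction.

(ii) If $F_{t+1}(x',\cdot)$ is Lipschitz uniformly in $x'$, then $\varphi_t(b,\cdot)$ is Lipschitz uniformly in $b$. Since $b_t$ does not involve $\xi^{t-1}$, the bounded function $\Phi_t$ is Lipschitz in $\xi^{t-1}$. By (A4), so is $F_t$. $\square$

Let $Q$ be any other process on $\Xi_2\times\dots\times\Xi_H$ given by Borel kernels, for example a scenario tree. Define

$$\alpha_t(P,Q):=\int\alpha\big(P_t(\cdot\,|\,\xi^{t-1}),Q_t(\cdot\,|\,\xi^{t-1})\big)\,Q(d\xi),$$

and define $\zeta_{t,k}(P,Q)$ in the same way with $\zeta_{\mathrm{ph}_k}$ in place of $\alpha$. The integrands are Borel, because the suprema in (4) may be restricted to rational polyhedra and countably many $f$. As in [17], the behavior of solutions is expressed by the growth function

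$$\psi_P(\tau):=\min\{\langle c,x\rangle+F_2(x)-v(P):x\in X,\ d(x,S(P))\ge\tau\}$$

and its inverse $\psi_P^{-1}(\eta):=\sup\{\tau\ge0:\psi_P(\tau)\le\eta\}$, which tends to $0$ as $\eta\searrow0$.

**Theorem 1** *Let (A1)–(A4) be satisfied. There is a constant $L$, depending only on the model and on $\kappa$, such that for every $Q$*

$$|v(P)-v(Q)|\le\Delta:=L\sum_{t=2}^H\alpha_t(P,Q)^{\gamma_t},\tag{7}$$

$$\emptyset\ne S(Q)\subseteq S(P)+\psi_P^{-1}(2\Delta)\,\mathbb B,\tag{8}$$

*where $\gamma_t$ is given by (6) and $\mathbb B$ is the closed unit ball.*

*Proof* Superscripts indicate the underlying process. Fix $t$, $x$ and $\xi^{t-1}$, and put $f(\xi):=\Phi_t^P(x,\xi^{t-1},\xi)$. Lemma 3 gives

$$|f(\xi)-f(\xi')|\le d_{\nu_t}\big(b_t(x,\xi),b_t(x,\xi')\big)^{1/p_t}+C\|\xi-\xi'\|.$$

The map $b_t(x,\cdot)$ is affine and $\Xi_t$ is bounded. By (a)–(c), $f$ is therefore $(p_t,\mu)$-regular for some $\mu$ with $\|\mu\|\le C$. Let $a_t(\xi^{t-1})$ denote the integrand in the definition of $\alpha_t$. Lemma 2 yields

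$$|F_t^P(x,\xi^{t-1})-F_t^Q(x,\xi^{t-1})|\le C\,a_t(\xi^{t-1})^{\gamma_t}+\int|\Phi_t^P-\Phi_t^Q|(x,\xi^t)\,Q_t(d\xi_t\,|\,\xi^{t-1}).\tag{9}$$

The two problems (2) have the same feasible set. Hence the last integrand is at most $\sup_{x'}|F_{t+1}^P-F_{t+1}^Q|(x',\xi^t)$. Backward induction and Jensen's inequality give

$$\sup_{x\in X}|F_2^P(x)-F_2^Q(x)|\le C\sum_{t=2}^H\int a_t^{\gamma_t}\,dQ\le\Delta,$$

which implies (7). The set $S(Q)$ is nonempty by compactness and lower semicontinuity. Each of its points $x$ is $2\Delta$-optimal for $P$, so that $\psi_P(d(x,S(P)))\le2\Delta$. This proves (8). $\square$

**Corollary 1** *Assume (A1) and (A2), and let $s_t\le s$ and $m_t\le m$ for all $t$. There is a constant $L$ such that all stagewise independent processes $P$ and $Q$ satisfy*

$$|v(P)-v(Q)|\le L\max_t\alpha(P_t,Q_t)^{1/(s\,m^{H-2})}.$$

*For $s=m=1$, the optimal value is thus Lipschitz continuous in the Kolmogorov distances of the marginals, for every horizon.*

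*Proof* We have $\kappa=1$, $\alpha\le1$ and $\gamma_t\ge1/(sm^{H-2})$. On the line, $\alpha$ is at most twice the Kolmogorov distance. $\square$

The constant does not depend on the number or the position of the atoms of $P$. The corollary therefore gives an error bound for discrepancy-based scenario reduction [9] applied stage by stage.

We next give a condition under which the exponents do not depend on the horizon. The nested distance [14] is

$$\mathrm{nd}(P,Q):=\inf_\pi\int\sum_t\|\xi_t-\tilde\xi_t\|\,d\pi,$$

where $\pi$ is built from Borel kernels that couple $P_t(\cdot\,|\,\xi^{t-1})$ and $Q_t(\cdot\,|\,\tilde\xi^{t-1})$.

**Theorem 2** *Assume (A1) and (A2). Let all $T_t$ be deterministic, and let all $P_t(\cdot\,|\,\xi^{t-1})$ have Lebesgue densities bounded by $\kappa$. Then there is a constant $L$ such that for every $Q$*

$$|v(P)-v(Q)|\le L\,\mathrm{nd}(P,Q)^{1/2}.$$

*If (A4) holds as well, then $|v(P)-v(Q)|\le L\sum_t\zeta_{t,k}(P,Q)$ for some $L$ and $k$.*

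*Proof* A finite family of affine functions divides its domain into *cells* on which all signs are constant. We claim that $F_t^P(\cdot,\xi^{t-1})$ and $\varphi_t^P(\cdot,\xi^t)$ are $C$-Lipschitz on each cell of certain finite families $\mathcal L_t$ and $\mathcal L_t'$ that do not depend on the history.

Assume this for $F_{t+1}^P$. For a value of $z_t$ and a cell of $\mathcal L_{t+1}$, let $\Gamma(b)$ be the set of feasible points with this $z_t$ in this cell. By Fourier–Motzkin elimination, the signs of finitely many affine functions of $b$ decide whether $\Gamma(b)$ is empty. Collect all these functions in $\mathcal L_t'$. If $\Gamma(b)\neq\emptyset$, its closure is obtained by making all strict inequalities weak. By Hoffman's bound, nonempty sets $\Gamma(b)$ and $\Gamma(b')$ have Hausdorff distance at most $C\|b-b'\|$. This proves the claim for $\varphi_t^P$.

For $\ell\in\mathcal L_t'$ we have $\ell(b_t(x,\xi))=\langle a,\xi\rangle+\ell_0(x)$ with $a$ independent of $x$. If $a=0$, we put $\ell_0$ into $\mathcal L_t$. Otherwise the signs at $x$ and $x'$ differ only for $\xi$ in a slab of probability at most $C\|x-x'\|$. The claim for $F_t^P$ follows.

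Now let $\pi$ be a coupling as above and $0<\delta\le1$. Let $E$ be the event that $b_t(x,\xi_t)$ and $b_t(x,\tilde\xi_t)$ lie in different cells. Then

$$|\Phi_t^P(x,\xi^t)-\Phi_t^Q(x,\tilde\xi^t)|\le C\|\xi_t-\tilde\xi_t\|+C\,\mathbb 1_E+\sup_{x'}|F_{t+1}^P(x',\xi^t)-F_{t+1}^Q(x',\tilde\xi^t)|.$$

On $E$, either $\|\xi_t-\tilde\xi_t\|>\delta$, or $\xi_t$ lies in one of at most $|\mathcal L'_t|$ slabs of width $2\delta$. Markov's inequality and backward induction give

$$|v(P)-v(Q)|\le C\big(\delta+\mathrm{nd}(P,Q)/\delta\big).$$

Optimizing over $\delta$ proves the first assertion.

Under (A4), Lemma 3(ii) shows that $\Phi_t^P(x,\xi^{t-1},\cdot)$ is $C$-Lipschitz on each of a bounded number of cells in $\Xi_t$. Each cell is an increasing union of members of $\mathrm{ph}_k$ with $k:=2\max_t|\mathcal L_t'|$. Extend the function from each cell to a bounded Lipschitz function on $\Xi_t$. We obtain (9) with $\zeta_{\mathrm{ph}_k}$ in place of $a_t^{\gamma_t}$, and conclude as before. $\square$

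**Remark 1** The constants $L$ depend on $H$ and on the matrices, and we do not estimate them. Unbounded data, which [17] admits for two stages, are not covered. No optimality is claimed for $\gamma_H=1/s_H$: the last stage is of two-stage type, where (5) is available.

## 4 Optimality of the exponents

**Theorem 3** *Let $2\le t\le H-1$, and let positive integers $s_t,m_t,\dots,m_{H-1}$ be given. There is a model with these dimensions, deterministic costs and deterministic technology matrices that satisfies (A1) and (A2) and has the following properties.*

*(i) There are stagewise independent processes $P,Q^1,Q^2,\dots$, differing only in the law of $\xi_t$, such that for every $k$ and every $\gamma>\gamma_t$*

$$\zeta_{\mathrm{ph}_k}(P_t,Q_t^j)\to0,\qquad\zeta_{\mathrm{ph}_k}(P_t,Q_t^j)^\gamma=o\big(|v(P)-v(Q^j)|\big).$$

*(ii) For every Vapnik–Chervonenkis class $\mathcal B$ of Borel subsets of $\Xi_t$ there are such processes for which the same holds with $\zeta_{\mathcal B}$ in place of $\zeta_{\mathrm{ph}_k}$ and every $\gamma>2\gamma_t$.*

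Since $\alpha_{\mathcal B}\le\zeta_{\mathcal B}$, part (i) shows that $\gamma_t$ cannot be increased in (7), even if $L$ is allowed to depend on $P$.

The proof needs a signed measure that is almost invisible to polyhedra. Let $a_{l,d,i}$ ($l\le s$, $d\le D$, $i\le n$) be real numbers that are algebraically independent over $\mathbb Q$. For $\tau>0$ put

$$S_l:=\Big\{\frac1D\sum_{d=1}^Da_{l,d,i_d}:i_1,\dots,i_D\le n\Big\},\qquad\sigma:=\bigotimes_{l=1}^s\ \sum_{a\in S_l}(\delta_a-\delta_{a+\tau}).\tag{10}$$

Each $S_l$ has $n^D$ elements.

**Lemma 4** *If $\tau$ is small enough, then $|\sigma(B)|\le(2^{s+1}k)^s$ for every $k$ and every intersection $B$ of $k$ half-spaces.*

*Proof* The measure $\sigma$ is a sum of alternating measures on the vertices of the cubes $a+[0,\tau]^s$, where $a\in S_1\times\dots\times S_s$. Say that a half-space *cuts* $a_l\in S_l$ if it contains exactly one endpoint of an edge in direction $l$ of some cube whose corner $a$ has $l$th coordinate $a_l$. We show that, for small $\tau$, a half-space cuts at most $2^s$ elements of each $S_l$.

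Suppose that this fails along a sequence $\tau\to0$. Associate with each element of $S_l$ the 0/1 vector recording which $a_{l,d,i}$ occur in it. A linear space of dimension $s$ contains at most $2^s$ vectors with entries in $\{0,1\}$. So there are cut elements $a^0,\dots,a^s$ whose 0/1 vectors are linearly independent. The remaining coordinates of the corresponding edges have the form $u^i+\tau e^i$ with $e^i\in\{0,1\}^{s-1}$. Passing to a subsequence, we may assume that $l$, $a^i$, $u^i$ and $e^i$ do not depend on $\tau$. The boundary of the half-space is the graph of an affine function $g_\tau$ of the remaining coordinates, and

$$g_\tau(u^i+\tau e^i)\in[a^i,a^i+\tau]\qquad(i=0,\dots,s).$$

Let $\mathbb K$ be the field generated by the numbers $a_{l',d,i}$ with $l'\ne l$. The $s+1$ vectors $(1,u^i+\tau e^i)\in\mathbb K[\tau]^s$ satisfy a linear relation with polynomial coefficients $c_i\in\mathbb K[\tau]$, not all of which vanish at $0$. Hence $\sum_ic_i(\tau)g_\tau(u^i+\tau e^i)=0$, and in the limit $\sum_ic_i(0)a^i=0$. The numbers $a_{l,d,i}$ are linearly independent over $\mathbb K$. Therefore the 0/1 vectors are linearly dependent, which is a contradiction.

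If a cube contributes to $\sigma(B)$, then for every $l$ the function $\mathbb 1_B$ is nonconstant on the endpoints of one of its edges in direction $l$. Each coordinate of its corner is thus cut by one of the $k$ half-spaces. So at most $(2^sk)^s$ cubes contribute, each at most $2^s$. $\square$

*Proof of Theorem 3* Stages before $t$ are left idle, so we may assume $t=2$. Put $s:=s_2$ and $D:=m_2\cdots m_{H-1}$. Then $\gamma_2=1/(sD)$.

*The model.* Say that $y\in[0,1]^m$ *splits* $u$ if the mean of its components is $u$ and all of them lie in $[u/2,2u]$. The first stage is trivial. The later stages have continuous variables $y_t\in[0,1]^{m_t}$ for $t<H$, and impose the following requirements.

- Stage 2: for $\xi_2\in[0,1]^s$, the vector $y_2$ splits one of the coordinates of $\xi_2$.
- Stages $3\le t\le H-1$: for some $i$, we have $\xi_t=i$ and $y_t$ splits $y_{t-1,i}$. The variable $\xi_t$ is uniform on $\{1,\dots,m_{t-1}\}$.
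- Stage $H$: for some $i$, we have $\xi_H=2i+y_{H-1,i}$. Here $\xi_H=2I+a$, where $I$ is uniform on $\{1,\dots,m_{H-1}\}$ and $a$ is independent of $I$ with a law $\lambda$ on $[0,1]$.

Repeating one formula on a branch picked by the opponent is a device from the complexity theory of linear arithmetic, cf. [6].

Each requirement is a finite disjunction of linear systems in bounded variables. We introduce a binary variable for each system, and binary variables $g_t\ge g_{t-1}$, $g_1=0$, that release the requirement of stage $t$. With big-$M$ constants and the cost $g_H$, we obtain a model (1)–(3) that satisfies (A1) and (A2) and has random right-hand sides only. Its optimal value is the least probability of violating a requirement.

The successive splits of a number $u$ form a tree with $D$ equally likely leaves, and $u$ is the mean of the leaves. A leaf $y$ meets the last requirement with probability $\lambda(\{y\})$. Hence

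$$\Phi_2(\xi)=1-\max_{l\le s}\omega(\xi_l),\qquad\omega(u):=\max\frac1D\sum_{\text{leaves }y}\lambda(\{y\}),$$

where the second maximum is over all such trees with root $u$.

*The law of the last stage.* For $j\ge1$ put $n_j:=2^{j^2}$ and $\theta_j:=2^{-Hj}$. Let $I_j$ be the closed interval with left endpoint $\theta_j$ and length $\min\{\theta_j/(4D),n_j^{-sD}\}$. Below we choose a set $A_j\subset I_j$ of $sDn_j$ points. Let $\lambda$ give mass $\lambda_j:=2^{-j}/(sDn_j)$ to each of them. Let $\hat S_j$ be the finite set of means of $D$ points of $A_j$, with repetitions allowed. We claim that

$$\omega(u)=\lambda_j\Big(1-\frac1D+\frac1D\mathbb 1_{\hat S_j}(u)\Big)\qquad(u\in I_j).$$

Indeed, every leaf is within a factor $2^{H-2}$ of $u$ and so lies in no $I_{j'}$ with $j'\ne j$. All leaves can lie in $A_j$ only if $u\in\hat S_j$. This proves the upper bound. Conversely, any $D$ numbers in $[\frac34\theta_j,\frac32\theta_j]$ are the leaves of an admissible tree, since all partial means lie in this interval. If $u\in\hat S_j$, we take all leaves in $A_j$. Otherwise we take $D-1$ leaves equal to a point $a\in A_j$. The remaining leaf $u+(D-1)(u-a)$ then lies in $[\frac34\theta_j,\frac54\theta_j]$.

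It follows that on $I_j^s$

$$\Phi_2=\text{const}+\frac{\lambda_j}D\,\chi_j,\qquad\chi_j(\xi):=\prod_{l=1}^s\big(1-\mathbb 1_{\hat S_j}(\xi_l)\big).\tag{11}$$

*The perturbations.* We shall choose nonzero signed measures $\sigma_j$ on $I_j^s$, with total variation $\|\sigma_j\|$, such that

$$\sigma_j(I_j^s)=0,\qquad\Big|\int\chi_j\,d\sigma_j\Big|\ge2^{-sD}\|\sigma_j\|.\tag{12}$$

Let $P_2:=\sum_j2^{-j}\sigma_j^+/\|\sigma_j^+\|$, and obtain $Q_2^j$ by replacing $\sigma_j^+$ with $\sigma_j^-$ in the $j$th term. Then $P_2-Q_2^j=2^{1-j}\sigma_j/\|\sigma_j\|$. By (11) and (12),

$$|v(P)-v(Q^j)|\ge c\,4^{-j}n_j^{-1}\tag{13}$$

with $c>0$ independent of $j$. A 1-Lipschitz function varies by at most $s\,n_j^{-sD}$ on $I_j^s$. So for every class $\mathcal B$

$$\zeta_{\mathcal B}(P_2,Q_2^j)\le\sup_{B\in\mathcal B}\frac{|\sigma_j(B)|}{\|\sigma_j\|}+s\,n_j^{-sD}.\tag{14}$$

*Part (i).* Let $A_j$ consist of algebraically independent numbers $a_{l,d,i}$, $i\le n_j$, in the interior of $I_j$, and let $\sigma_j$ be given by (10). Choose $\tau$ so small that Lemma 4 applies and $S_l+\tau\subset I_j\setminus\hat S_j$ for all $l$. Since $S_l\subseteq\hat S_j$, we have

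$$\|\sigma_j\|=2^sn_j^{sD},\qquad\int\chi_j\,d\sigma_j=(-n_j^D)^s.$$

So (12) holds. Lemma 4 and (14) give $\zeta_{\mathrm{ph}_k}(P_2,Q_2^j)\le C_kn_j^{-sD}$. As $4^j=n_j^{o(1)}$, comparison with (13) proves (i).

*Part (ii).* Write $n=n_j$. Choose $2sDn$ numbers $a_{l,d,i}^\pm\in I_j$ that are linearly independent over $\mathbb Q$. For signs $\epsilon_{l,d,i}$, let $A_j$ consist of the points $a_{l,d,i}^{\epsilon_{l,d,i}}$. Let $\eta_l$ be the image of

$$\bigotimes_{d=1}^D\ \sum_{i=1}^n\epsilon_{l,d,i}\big(\delta_{a_{l,d,i}^+}-\delta_{a_{l,d,i}^-}\big)$$

under the arithmetic mean, and put $\sigma_j:=\eta_1\otimes\dots\otimes\eta_s$. By linear independence, the means are distinct, and a mean lies in $\hat S_j$ exactly if all its terms lie in $A_j$. Hence $\eta_l(\mathbb R)=0$, $\eta_l(\hat S_j)=n^D$ and $\|\sigma_j\|=(2n)^{sD}$. So (12) holds for every choice of signs.

Now let the signs be independent and uniform. For fixed $B$, the number $\sigma_j(B)$ is a homogeneous multilinear polynomial of degree $sD$ in the signs. It has $n^{sD}$ coefficients, each bounded by $2^{sD}$. Bonami's inequality [1] states that such a polynomial $Z$ satisfies $\|Z\|_{L^q}\le(q-1)^{sD/2}\|Z\|_{L^2}$ for $q\ge2$. Thus

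$$\|\sigma_j(B)\|_{L^q}\le2^{sD}(qn)^{sD/2}.$$

The polynomial depends only on the trace of $B$ on a fixed set of $(2n)^{sD}$ points. By Sauer's lemma [5] there are at most $((2n)^{sD}+1)^V$ traces, where $V$ is the Vapnik–Chervonenkis dimension of $\mathcal B$. Taking $q=2+\log n$, we find

$$\mathbb E\sup_{B\in\mathcal B}|\sigma_j(B)|\le C(n\log n)^{sD/2}.$$

Fix signs for which the supremum obeys this bound. Then (14) gives $\zeta_{\mathcal B}(P_2,Q_2^j)\le C(\log n_j/n_j)^{sD/2}$, and comparison with (13) proves (ii). $\square$

## A Proof of Proposition 1

We first construct $\mu^A$. Let half-spaces $G^i=\{u:\langle a_i,u\rangle\le\beta_i\}$, $i=1,\dots,m$, be given, and let $A_1,\dots,A_r$ be the rows of $A$. A *circuit* is a minimal linearly dependent subfamily of $A_1,\dots,A_r,a_1,\dots,a_m$. It carries a relation $\sum_j\lambda_jA_j+\sum_i\lambda_i'a_i=0$, which is unique once its first nonzero coefficient is set to $1$. Associate with it the affine function

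$$\ell(b):=\sum_j\lambda_jb_j+\sum_i\lambda_i'\beta_i.$$

Let $\nu(G^1,\dots,G^m)$ be the sum, over all circuits, of unit masses at the half-spaces $\{\ell\le0\}$ and $\{\ell\ge0\}$. This is a Borel kernel with mass at most $2^{r+m+1}$. If some $\ell$ has different signs at $b$ and $b'$, then $d_{\nu(G^1,\dots,G^m)}(b,b')\ge1$. Put

$$\bar\nu:=\int\nu\,d\mu^{\otimes m},\qquad\mu^A:=2(2m+3)^m\,\bar\nu.$$

Fix $b$, $b'$ and $y\in M(b)$, and let $\eta\le1$ be the infimum in the assertion. We may assume $\eta>0$. For a half-space $G$, let $G_y:=G$ if $y\in G$, and let $G_y$ be the complement of $G$ otherwise. Then

$$\mu\{G:y'\notin G_y\}\ge\eta\qquad(y'\in M(b')).\tag{15}$$

Let $N:=\lceil2(m+1)/\eta\rceil\le(2m+3)/\eta$, and draw $G^1,G^2,\dots$ independently from $\mu$. We claim that

$$\mathbb P\Big(M(b')\cap\bigcap_{i\le N}G_y^i=\emptyset\Big)\ge\frac12.\tag{16}$$

The argument is Clarkson's sampling lemma [4], in the form given by Gärtner and Welzl [7].

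Suppose that (16) fails. Replace each open set $G_y=\{u:\langle a,u\rangle>\beta\}$ by $\tilde G_y:=\{u:\langle a,u\rangle\ge\beta+\varepsilon\}$, and keep $\tilde G_y:=G_y$ for the closed ones. For small $\varepsilon>0$, the polyhedron $M(b')\cap\bigcap_{i\le N}\tilde G_y^i$ is still nonempty with probability greater than $1/2$. Call an index $i\le N+1$ *critical* if the polyhedron formed with the other $N$ indices is nonempty and its point of least Euclidean norm is not in $\tilde G_y^i$. By (15), each index is critical with probability greater than $\eta/2$. The expected number of critical indices therefore exceeds $m+1$.

On the other hand, let $R\in[0,\infty]$ be the least norm of a point in the polyhedron formed with all $N+1$ indices. The convex sets

$$M(b')\cap\{u:\|u\|<R\}\cap\tilde G_y^i\qquad(i\le N+1)$$

have no common point. By Helly's theorem, some $m+1$ of them have none. If $i$ is critical, the corresponding point of least norm has norm less than $R$, by uniqueness of such points. It thus lies in all of these sets except the $i$th. So every critical index is among the $m+1$ indices found by Helly's theorem. This contradiction proves (16).

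Now consider the event in (16). By Motzkin's transposition theorem [18], the infeasible system of weak and strict inequalities has a certificate. This is a nonnegative combination of the inequalities in which the normals cancel, and in which the constant term is either negative, or zero with a strict inequality involved. Write the multiplier vector as a sum of extreme rays of the cone of nonnegative combinations that cancel the normals. One of these rays is again a certificate, and its support is a circuit.

The point $y$ solves the same system with $b$ in place of $b'$. Hence this circuit contains a row of $A$, and its function $\ell$ has different signs at $b$ and $b'$. The other members of the circuit are linearly independent, so it involves at most $m$ of the sampled half-spaces. A union bound over the $m$-element subsets of $\{1,\dots,N\}$ gives

$$\frac12\le\binom Nm d_{\bar\nu}(b,b')\le\Big(\frac{2m+3}\eta\Big)^m d_{\bar\nu}(b,b').$$

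Thus $\eta^m\le d_{\mu^A}(b,b')$. $\square$
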